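# True online GTD(λ) can diverge on-policy: a sharp threshold and a coupled forward view

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt, Mahmood and Sutton (2014) derived true online GTD(λ) from two forward views, one for each of its weight vectors, and found it more robust than GTD(λ) to large step sizes. Both equivalences are exact, but the two forward views measure different errors. We show that this mismatch destabilizes the algorithm. Take any finite ergodic on-policy problem whose features can represent a constant, and any small step sizes β < α. Then true online GTD(λ) diverges once the discount factor γ is close enough to one. We determine the threshold to first order; for tabular features and β ≪ α it is α ≈ (1−γ)/λ. Classical GTD(λ) does not have this instability. We then construct a single forward view for both weight vectors and derive an exactly equivalent online algorithm, *coupled GTD(λ)*, which needs two vector traces rather than three. An exact conservation law makes it stable for a range of step sizes that does not shrink as γ → 1. This also holds off-policy, given bounded traces and regularity conditions.

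## 1 True online gradient TD learning

A forward view specifies how each prediction should be updated once later observations are known. True online TD(λ) (van Seijen & Sutton, 2014) reproduces such updates exactly, at a cost per step that is linear in the number of features. Van Hasselt, Mahmood and Sutton (2014) extended the idea to GTD(λ) (Maei, 2011), which learns primary weights $\theta$ and auxiliary weights $w$. They specified a forward view for each vector and converted the two separately. The result, true online GTD(λ), tolerated much larger step sizes in their experiments. White and White (2016) later recommended it, together with GTD(λ), when robustness to off-policy sampling is required.

We ask whether the two forward views fit together. Both updates of GTD(λ) contain the same sampled error, and the gradient correction works by cancelling one against the other. In true online GTD(λ) the two errors differ slightly.

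This difference matters even with one state, a feature equal to one, and a reward of one on every step. Let $\gamma=0.99$, $\lambda=0.9$, $\alpha=0.1$ and $\beta=0.01$, and start from zero weights. GTD(λ) and true online TD(λ) converge to the correct value of 100. The prediction of true online GTD(λ) tends to $-\infty$ (Section 7). The reason is that a gradient TD method corrects a constant offset in its predictions with a force of order $(1-\gamma)^2$, while the mismatch pushes the other way with a force of order $\alpha(1-\gamma)$.

Existing theory does not detect this effect. Convergence proofs for GTD(λ) (Yu, 2017; Mahadevan, Chen, Liu & Zhang, 2026) rest on the averaged update. So do general guarantees for sufficiently small constant step sizes (Hu & Syed, 2019; Durmus et al., 2021), and these degenerate here as $\gamma\to1$. All the gradient TD algorithms in this paper have the same averaged update. We separate them with a general threshold theorem, and then use that theorem to design a true online algorithm without the instability.

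## 2 Problem setting

We consider a continuing problem with finitely many states and actions and bounded rewards. The behavior policy induces an irreducible aperiodic chain. The features $\phi_t=\phi(S_t)$ span $\mathbb R^n$, and $\rho_t$ is the importance-sampling ratio, with $\mathbb E[\rho_t\mid S_t]=1$. Expectations of features and traces refer to the stationary process. The parameters are constant, and we write

$$\varepsilon=1-\gamma,\qquad \eta=\beta/\alpha,\qquad c=\gamma\lambda,\qquad \kappa=\frac{\gamma-c}{1-c}.$$

We assume $0<\lambda\rho_{\max}<1$, which on-policy means $0<\lambda<1$. The features *represent constants* if some vector $u$ satisfies $u^\top\phi(s)=1$ for all $s$. Tabular features, tile coding and any features with a bias unit have this property.

The accumulating trace is $e^\nabla_t=\rho_t(ce^\nabla_{t-1}+\phi_t)$. On-policy, true online GTD(λ) is

$$\begin{aligned}
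\delta_t&=R_{t+1}+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t,\qquad \ell_t=\phi_t^\top(\theta_t-\theta_{t-1}),\\
e_t&=ce_{t-1}+\alpha(1-c\phi_t^\top e_{t-1})\phi_t,\\
e^w_t&=ce^w_{t-1}+\beta(1-c\phi_t^\top e^w_{t-1})\phi_t,\\
\theta_{t+1}&=\theta_t+\delta_te_t+\ell_t(e_t-\alpha\phi_t)-\alpha(\gamma-c)(w_t^\top e_t^\nabla)\phi_{t+1},\\
w_{t+1}&=w_t+\delta_te_t^w-\beta(\phi_t^\top w_t)\phi_t,
\end{aligned}\tag{1}$$

with zero initial traces and $\ell_0=0$. GTD(λ) replaces the dutch traces $e_t$ and $e^w_t$ by $\alpha e^\nabla_t$ and $\beta e^\nabla_t$, and omits the term in $\ell_t$. Van Hasselt et al. (2014) also suggested using the dutch trace in the correction term. We call the result of replacing $\alpha e_t^\nabla$ by $e_t$ in (1) the *all-dutch variant*.

The *history* $\omega_t$ is the sequence of state–action pairs up to time $t$. It is either infinite to the left or padded with blanks that have $\phi=0$ and $\rho=1$. Traces are functions of the history. Each algorithm therefore has the form

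$$x_{t+1}=M_tx_t+R_{t+1}g_t,\tag{2}$$

where $x_t$ collects the weights and any further scalars such as $\ell_t$, and $M_t$ and $g_t$ are functions of $\omega_{t+1}$.

Set the rewards to zero. We call the algorithm *stable* if there are $K_0$ and $q<1$ with $\mathbb E[\|x_t\|^2\mid\omega_0]\le K_0q^t\|x_0\|^2$ for all $\omega_0$ and $x_0$. We call it *divergent* if $\|\mathbb E\theta_t\|$ grows exponentially for some initial weights.

Both properties carry over to arbitrary bounded rewards by linearity. A stable algorithm has bounded second moments. A divergent one has unbounded $\mathbb E\theta_t$ for all initial weights outside a proper affine subspace.

If the features represent constants, let $r$ be the vector with $\theta=u$ and all other components zero. Its TD error is $R_{t+1}-\varepsilon$, so

$$M_tr=r-\varepsilon g_t.\tag{3}$$

## 3 A general threshold between stability and divergence

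We study the operators that propagate the first two moments of (2). Hu and Syed (2019) perturbed such operators for finite chains. Traces depend on the whole past, so we work with functions that forget the past geometrically, a standard device (Hennion & Hervé, 2001).

Fix $\vartheta\in(\lambda\rho_{\max},1)$. For a function $F$ of the history, let $[F]$ be the smallest constant such that $|F(\omega)-F(\omega')|\le[F]\vartheta^j$ whenever $\omega$ and $\omega'$ share their last $j\ge1$ entries. The functions with finite norm $|F|_\infty+[F]$ form a Banach algebra $\mathcal B$.

Unrolling a trace gives a series whose $i$th term is polynomial in the parameters and depends on the last $i+2$ entries. For complex step sizes near zero and $\gamma$ near $[0,1]$, this term is $O(\vartheta_1^i)$ for some $\vartheta_1<\vartheta$. Its norm in $\mathcal B$ is then $O((\vartheta_1/\vartheta)^i)$. Hence the entries of $M_t$ and $g_t$ are analytic $\mathcal B$-valued functions of the parameters.

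In the next theorem, $\tau$ is a step size and the rewards are zero. A matrix is Hurwitz if all its eigenvalues have negative real part.

**Theorem 1** (General threshold). *Split $x$ into a slow part $s$ and a fast part. Let $M_t$ and $g_t$ be analytic in $(\tau,\varepsilon)$ near $(0,\varepsilon_0)$. Assume that $s$ never changes when $\tau=0$, and that at $(0,\varepsilon_0)$ the recursion restricted to $s=0$ is stable. Then*

$$\bar G(\varepsilon)s_0=\lim_{t\to\infty}\tfrac1t\,\partial_\tau\mathbb E[s_t\mid\omega_0]\big|_{\tau=0}$$

*defines a matrix $\bar G(\varepsilon)$, and the following hold.*

*(a) If $\bar G(\varepsilon_0)$ is Hurwitz, the recursion is stable for all $(\tau,\varepsilon)$ near $(0,\varepsilon_0)$ with $\tau>0$.*

*(b) Let $\varepsilon_0=0$ and $s=(\theta,w)$, and assume (3). Suppose that zero is a simple eigenvalue of $\bar G(0)$, that it moves as $-K\varepsilon^2+O(\varepsilon^3)$ with $K>0$, and that the other eigenvalues have negative real part.*

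*For $\varepsilon=0$ and small $\tau>0$ there is a unique $f(\omega,x)$, linear in $x$ with coefficients in $\mathcal B$, such that $f(\cdot,r)=1$ and $f(\omega_t,x_t)$ is always a martingale. It is within $O(\tau)$ of a left null vector of $\bar G(0)$. Define*

$$\varepsilon_c=-\frac{\mathbb E\,f(\omega_{t+1},g_t)}{K\tau}\bigg|_{\varepsilon=0}.\tag{4}$$

*There is a constant $B$ such that, for all small $\tau,\varepsilon>0$, the recursion is stable if $\varepsilon>(1+B\tau)\varepsilon_c$ and divergent if $\varepsilon<(1-B\tau)\varepsilon_c$.*

*Proof.* For $k=1,2$, consider the forms $F(\omega,x)$ of degree $k$ in $x$ with coefficients in $\mathcal B$, and let

$$(L_kF)(\omega,x)=\mathbb E[F(\omega_1,M_0x)\mid\omega_0=\omega].$$

These operators are analytic in $(\tau,\varepsilon)$. If $L_2$ has spectral radius below one, the recursion is stable.

*The unperturbed spectrum.* At $(0,\varepsilon_0)$, the operator $L_k$ does not raise the degree in the fast variables, so it is block triangular.

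The diagonal block of degree zero is the transition operator of the history, acting on each coefficient. Its powers converge geometrically to the stationary expectation. Indeed, $t$ steps multiply $[F]$ by at most $\vartheta^t$. Moreover, $F$ is within $[F]\vartheta^{\lfloor t/2\rfloor}$ of a function of the last $\lfloor t/2\rfloor$ entries, whose law after $t$ steps is geometrically close to stationary.

For any other diagonal block $T$, stability of the fast part gives

$$|T^tF|_\infty\le K_0q^t|F|_\infty,\qquad [T^tF]\le K_0q^t[F]+K_t|F|_\infty$$

for some $q<1$ and constants $K_0,K_t$. The second inequality follows by extending two histories with the same future. Fixing $t$ with $K_0q^t\le\frac12$ and iterating shows that $T$ has spectral radius below one.

Thus 1 is a semisimple eigenvalue of $L_k$, and the remaining spectrum lies in a smaller disk. The eigenspace $\mathcal V_k$ consists of the forms in $s$ with constant coefficients.

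*Reduction to matrices.* For an analytic family of bounded operators, separated parts of the spectrum remain separated and their spectral projections are analytic (Kato, 1995, §VII.1.3). Let $\Pi$ be the projection for the part near 1. On $\mathcal V_k$ we can write $L_k\Pi=\Pi(I+\tau G_k)$ with an analytic matrix $G_k(\tau,\varepsilon)$, because $L_k$ fixes $\mathcal V_k$ when $\tau=0$.

Differentiating at $\tau=0$, where $L_k^t\to\Pi$, gives

$$G_kF=\Pi(\partial_\tau L_k)F=\lim_{t\to\infty}\tfrac1t\,\partial_\tau L_k^tF,\qquad F\in\mathcal V_k.$$

Hence $\bar G$ exists and $G_1(0,\varepsilon)=\bar G^\top$. Since $s_t=s_0$ when $\tau=0$, the chain rule shows that $G_2(0,\varepsilon)$ is the map $W\mapsto\bar G^\top W+W\bar G$ on symmetric matrices. Its eigenvalues are the pairwise sums of those of $\bar G$. This proves (a).

*The critical eigenvalue.* In case (b), each $G_k$ has a real analytic simple eigenvalue $\mu_k(\tau,\varepsilon)$ with $\mu_k(0,\varepsilon)=-kK\varepsilon^2+O(\varepsilon^3)$. Its eigenprojection lifts through $\Pi$ to a rank-one projection $\Pi_*$, analytic near $(0,0)$. For small $\tau>0$, all of the spectrum of $L_k$ except $1+\tau\mu_k$ is inside the unit circle. So $\mu_2<0$ implies stability.

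Let $\nu(x)=u^\top\theta/\|u\|^2$ and start from $x_0=r$. Then

$$\mathbb E[\nu(x_t)^k\mid\omega_0]=(1+\tau\mu_k)^t\,(\Pi_*\nu^k)(\omega_0,r)+o(1).\tag{5}$$

The coefficient on the right equals one at $(0,0)$, because $(u,0)$ spans the kernel of $\bar G(0)$. It is therefore nonzero nearby, and $\mu_1>0$ implies divergence.

When $\varepsilon=0$ we have $x_t=r$ for all $t$. Then (5) forces $\mu_k(\tau,0)=0$ and a coefficient of one. Therefore $f=\Pi_*\nu$ has the stated properties, and it is unique because the eigenvalue is simple.

For fixed $\tau>0$, the remainder in (5) vanishes uniformly for complex $\varepsilon$ near zero, so we may differentiate in $\varepsilon$. Since $\nu(x_t)=1$ at $\varepsilon=0$, the derivative of the left side for $k=2$ is twice that for $k=1$. Dividing by $t$ and letting $t\to\infty$ yields $\partial_\varepsilon\mu_2(\tau,0)=2\partial_\varepsilon\mu_1(\tau,0)$.

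Next, evaluate $L_1\Pi_*\nu=(1+\tau\mu_1)\Pi_*\nu$ at $r$, use (3), and take the stationary expectation. To first order in $\varepsilon$, this gives $\partial_\varepsilon\mu_1(\tau,0)=K\varepsilon_c$. In particular, $\varepsilon_c=O(\tau)$. By analyticity,

$$\mu_k(\tau,\varepsilon)=kK\varepsilon\,\big[\varepsilon_c-\varepsilon(1+O(\tau+\varepsilon))\big].\tag{6}$$

For small $\tau$ and $\varepsilon$, this is negative whenever $\varepsilon\ge2\varepsilon_c$. Otherwise $\varepsilon=O(\tau)$, and the stated thresholds follow. □

The numerator of (4) is the speed at which the predictions drift when $\gamma=1$ and every reward is one. The true values are then $+\infty$. An algorithm whose predictions drift *downward* on that problem diverges for all discount factors close enough to one.

## 4 On-policy divergence

We apply Theorem 1 with $\tau=\alpha$ and $\eta$ fixed. Define

$$A=\mathbb E[e_t^\nabla(\phi_t-\gamma\phi_{t+1})^\top],\qquad C=\mathbb E[\phi_t\phi_t^\top].$$

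The trace recursion gives $(\gamma-c)\mathbb E[\phi_{t+1}e_t^{\nabla\top}]=C-A^\top$. To first order, the dutch traces are $\alpha e^\nabla_t$ and $\beta e^\nabla_t$. At $\alpha=0$, the fast variable $\ell_t$ vanishes after one step. All three algorithms therefore have

$$\bar G=\begin{pmatrix}-A&A^\top-C\\-\eta A&-\eta C\end{pmatrix}.\tag{7}$$

We use the condition of Sutton et al. (2009), which always holds for large $\eta$:

$$A+A^\top+2\eta C\succ0.\tag{8}$$

If the features represent constants, then $Au=\varepsilon\bar e$, where $\bar e=\mathbb Ee_t^\nabla$. We call such a problem *regular* if, at $\gamma=1$, the matrix $A$ has rank $n-1$ and its left null vector $\bar u$ satisfies $\bar u^\top\bar e\ne0$.

The next lemma collects the facts we need about (7). Its statements for nonsingular $A$ are classical (Tsitsiklis & Van Roy, 1997; Sutton et al., 2009).

**Lemma 1** (Averaged update). *Under (8), $\bar G$ is Hurwitz if $A$ is nonsingular. For a regular problem satisfying (8) at $\gamma=1$, the spectral assumptions of Theorem 1(b) hold with*

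$$K=\frac{(\bar u^\top\bar e)^2}{\|u\|^2\,\bar u^\top C\bar u},$$

*and $j(x)=u^\top\theta-u^\top w/\eta$ is a left null vector of $\bar G(0)$.*

*On-policy, (8) always holds, and $A$ is positive definite unless $\gamma=1$ and the features represent constants. In that case the problem is regular and $K=1/((1-\lambda)^2\|u\|^2)$.*

*Proof.* With $\xi=\theta-w/\eta$, the flow of $\bar G$ is

$$\dot\xi=A^\top w,\qquad \dot w=-\eta A\xi-(A+\eta C)w.$$

By (8), the energy $\eta\|\xi\|^2+\|w\|^2$ is nonincreasing, and it decreases strictly unless $w=0$. An eigenvalue with nonnegative real part is therefore zero, with eigenspace $\ker A\times\{0\}$. It is semisimple because the flow is bounded. If $Au=0$, then $j=u^\top\xi$ is conserved.

For a regular problem, write the small eigenvalue as $\mu$ and its eigenvector as $\theta=u+O(\varepsilon)$, $w=\varepsilon w_1+O(\varepsilon^2)$. Then

$$A^\top w=\mu\xi,\qquad A\theta+Cw=-\mu w/\eta.$$

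Multiplying the first equation by $u^\top$ gives $\mu=\varepsilon^2\bar e^\top w_1/\|u\|^2+O(\varepsilon^3)$. At order $\varepsilon$, the first equation shows that $w_1$ is a multiple of $\bar u$, and the second gives $\bar u^\top\bar e+\bar u^\top Cw_1=0$. This determines $K$.

On-policy, let $a_i=\mathbb E[(\theta^\top\phi_0)(\theta^\top\phi_i)]$, so that $a_i\le a_0$. Then

$$\theta^\top A\theta=(1-\kappa)a_0+(\gamma-c)\sum_{i\ge1}c^{i-1}(a_0-a_i).$$

For $\theta\neq0$ this is positive, unless $\gamma=1$ and $\theta^\top\phi$ is the same in every state. At $\gamma=1$ we have $u^\top e_t^\nabla=1/(1-\lambda)$, so we may take $\bar u=u$. Finally, $u^\top Cu=1$. □

The threshold depends on the problem only through the size of the features and their variation over time. Define

$$m=\lambda\,\mathbb E\|\phi_0\|^2,\qquad V=\frac{1-\lambda}2\sum_{i\ge1}\lambda^i\,\mathbb E\|\phi_i-\phi_0\|^2,\qquad Q=m-\frac{1+\lambda^2}{1+\lambda}V.$$

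**Theorem 2** (Threshold for true online GTD(λ)). *Fix an on-policy problem, $\lambda\in(0,1)$ and $\eta>0$. There are $\alpha_0>0$ and $B$ such that the following holds for all $0<\alpha<\alpha_0$ and $\gamma\in[0,1)$.*

*If the features represent constants, each algorithm below is stable when $1-\gamma>\varepsilon_*+B\alpha^2$ and divergent when $1-\gamma<\varepsilon_*-B\alpha^2$.*

| Algorithm | $\varepsilon_*$ |
|---|---|
| true online GTD(λ) | $\alpha m-\beta Q$ |
| all-dutch variant | $\alpha V-\beta Q$ |
| GTD(λ) | $-\beta V\lambda(1-\lambda)/(1+\lambda)$ |

*If the features do not represent constants, all three are stable.*

*Proof.* Lemma 1, Theorem 1(a) and compactness give the last statement. They also give stability for $\gamma$ bounded away from one. By Theorem 1(b), it remains to show that $\varepsilon_c=\varepsilon_*+O(\alpha^2)$. We start with true online GTD(λ).

Set $\gamma=1$ and work with the stationary history. Let $H=1/(1-\lambda)$ and $d_t=e_t^\nabla-e_{t-1}^\nabla$. The trace recursion gives

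$$u^\top e_t^\nabla=H,\qquad e_t^\nabla-H\phi_t=-\lambda Hd_t,\qquad e_t^\nabla-H\phi_{t+1}=-Hd_{t+1}.$$

Define a stationary process $\hat x_t$, which is a function of $\omega_t$, by

$$\hat\theta_t=-\alpha He_t^\nabla,\qquad \hat w_t=Hu-\beta\lambda He_{t-1}^\nabla,\qquad\hat\ell_t=-\alpha H\phi_t^\top d_t.$$

Apply (1) to $\hat x_t$ with reward one. Then $\delta_t=1+O(\alpha)$. Up to $O(\alpha^2)$, the increments of $\theta$ and $w$ are $\alpha(e_t^\nabla-H\phi_{t+1})$ and $\beta(e_t^\nabla-H\phi_t)$. By the identities above,

$$M_t\hat x_t+g_t-\hat x_{t+1}=O(\alpha^2),$$

uniformly in the history.

Apply $f(\omega_{t+1},\cdot)$ to this residual and take expectations. The first and last terms cancel, by the martingale property and stationarity. On the other hand, $f=j/\|u\|^2+O(\alpha)$, so replacing $f$ by $j/\|u\|^2$ on the residual costs only $O(\alpha^3)$. Using $\mathbb Ej(\hat x_{t+1})=\mathbb Ej(\hat x_t)$ and (4), we obtain

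$$-\alpha H^2\varepsilon_c=\mathbb E\,j(M_t\hat x_t+g_t-\hat x_t)+O(\alpha^3).\tag{9}$$

By (1), the increment of $j$ in this expression is

$$\delta_t\,u^\top(e_t-e_t^w/\eta)+(u^\top e_t-\alpha)\hat\ell_t+\alpha\lambda\,d_t^\top\hat w_t.\tag{10}$$

We need three moments. Expanding the trace gives

$$\lambda\,\mathbb E[\phi_t^\top e_{t-1}^\nabla]=H(m-V),\qquad \mathbb E[\phi_t^\top d_t]=V/\lambda.$$

Stationarity of $\|e_t^\nabla\|^2$ gives $\mathbb E\|d_t\|^2=-2\mathbb E[d_t^\top e_{t-1}^\nabla]$. Since $\phi_t=d_t+(1-\lambda)e^\nabla_{t-1}$, it follows that

$$\mathbb E[d_t^\top e_{t-1}^\nabla]=-\frac V{\lambda(1+\lambda)}.$$

Multiplying the dutch-trace recursion by $u^\top$ and taking expectations now yields

$$\mathbb E[u^\top e_t]=\alpha H-\alpha^2H^2(m-V)+O(\alpha^3),$$

and the same holds for $e^w_t$ with $\beta$ in place of $\alpha$. Also, $e_t-e_t^w/\eta=O(\alpha^2)$ uniformly. Up to $O(\alpha^3)$, the three terms of (10) therefore have expectations

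$$-\alpha(\alpha-\beta)H^2(m-V),\qquad-\alpha^2H^2V,\qquad\frac{\alpha\beta\lambda HV}{1+\lambda}.$$

They sum to $-\alpha H^2(\alpha m-\beta Q)$, which by (9) proves the first row of the table.

The same $\hat x_t$ works for the other two algorithms. For GTD(λ), only the third term of (10) is present. The all-dutch variant has the additional term $-(1-\lambda)\hat w_t^\top(e_t-\alpha e_t^\nabla)$, whose expectation is $\alpha^2H^2(m-V)+O(\alpha^3)$. □

We have $V>0$ unless all states share one feature vector. When $V>0$, GTD(λ) with small step sizes is stable for every discount factor. True online GTD(λ) has a positive threshold whenever $\beta<\alpha$, and also for $\beta=\alpha$ when $V>0$. Adding a bias unit can thus turn a stable configuration into a divergent one. Tabular features have $m=\lambda$, which gives the rule $\alpha\approx(1-\gamma)/\lambda$ for small $\eta$, whatever the transition probabilities.

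A larger $\beta$ does not always help. Consider two states with features $(1,\pm L)^\top$. As the probability of switching between them tends to one,

$$Q\to\lambda\left(1-\frac{L^2(1-\lambda)^2}{(1+\lambda)^2}\right).$$

So $Q$ can be negative for any $\lambda$, and both true online algorithms then have a positive threshold for every ratio $\eta$.

## 5 A coupled forward view

At $\gamma=1$ the averaged update conserves $j$, and the instability arises because the sampled updates do not. We therefore build a forward view with an exact conservation law.

Let $c_k=\gamma\lambda\rho_{k+1}$ and $v_k=\phi_k^\top\theta_{k-1}$, with $v_0=\phi_0^\top\theta_0$. We keep the interim targets of van Hasselt et al. (2014):

$$Y_k^t=R_{k+1}+(\gamma-c_k)v_{k+1}+c_kY_{k+1}^t,\qquad Y_t^t=v_t.$$

The forward view acts on a triple $y=(\theta,w,z)$, where $z$ is a scalar. Given a target $Y$, put $\Delta=\rho_k(Y-\phi_k^\top\theta)$ and $h=\rho_k\phi_k^\top w$, and define

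$$U_k(y,Y)=\begin{pmatrix}\theta+\alpha\Delta\phi_k-\alpha(\gamma-c_k)(z+h)\phi_{k+1}\\ w+\beta(\Delta-h)\phi_k\\ c_k(z+h)\end{pmatrix}.$$

The *coupled forward view* is

$$y_{k+1}^t=U_k(y_k^t,Y_k^t),\qquad y_0^t=(\theta_0,w_0,0),\qquad y_t=y_t^t.\tag{11}$$

Both weight vectors receive the same error $\Delta$. The correction uses the same weight $\gamma-c_k$ with which the target bootstraps. It is computed from the replayed vectors $w_k^t$, so it too is revised when the horizon grows.

Two of the ingredients have appeared before. White and White (2016) use a shared error in their forward view for hybrid TD. Elelimy et al. (2025) use a scalar trace of auxiliary predictions, in an equivalence that holds for frozen weights.

If the features represent constants, let $J(y)=u^\top\theta-u^\top w/\eta-\alpha z$. Direct substitution gives

$$J(U_k(y,Y))=J(y)+\alpha(1-\gamma)(z+h).\tag{12}$$

At $\gamma=1$, then, $J$ is conserved for all targets, step sizes and importance-sampling ratios.

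## 6 Backward view: coupled GTD(λ)

The equivalence theorem of van Hasselt et al. (2014) requires a correction term that does not depend on the horizon. Its argument extends to general linear updates (cf. Mahmood & Sutton, 2015), and we give the short proof for our case.

**Theorem 3** (Coupled GTD(λ)). *The vectors $y_t$ defined by (11) satisfy, with $\tilde e_{-1}=0$,*

$$\begin{aligned}
\delta_t'&=R_{t+1}+\gamma v_{t+1}-v_t,\\
\tilde e_t&=U_t(c_{t-1}\tilde e_{t-1},1),\\
y_{t+1}&=U_t(y_t,v_t)+\delta_t'\tilde e_t.
\end{aligned}\tag{13}$$

*Proof.* For $k\le t$ we have $Y_k^{t+1}-Y_k^t=c_k\cdots c_{t-1}\delta_t'$. The map $U_k$ is jointly linear in its arguments, so induction on $k$ gives

$$y_k^{t+1}-y_k^t=(c_k\cdots c_{t-1}\delta_t')\,c_{k-1}\tilde e_{k-1}.$$

Hence $y_{t+1}^{t+1}=U_t(y_t+\delta_t'c_{t-1}\tilde e_{t-1},\,v_t+\delta_t')$, which is (13). □

Each step calls $U_t$ twice and costs $O(n)$. The step is completed once the next action, and hence $\rho_{t+1}$, is known. The joint dutch trace $\tilde e_t$ consists of two vectors and a scalar, and the accumulating trace $e^\nabla_t$ is no longer needed.

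For $\lambda=0$, (13) is TDC in the form given by Sutton and Barto (2018). For $\beta=0$ and $w_0=0$, it is true online TD(λ) with importance sampling.

**Theorem 4** (Stability uniform in the discount factor). *Fix a possibly off-policy problem, $\lambda$, $\eta$ and $\gamma_0<1$. Assume that (8) holds on $[\gamma_0,1]$ and that $A$ is nonsingular on $[\gamma_0,1)$. At $\gamma=1$, assume that $A$ is nonsingular or the problem is regular. Then there is $\alpha_0>0$ such that coupled GTD(λ) is stable for all $0<\alpha<\alpha_0$ and all $\gamma\in[\gamma_0,1)$.*

*On-policy, the assumptions hold for every problem and every $\eta>0$, with $\gamma_0=0$.*

*Proof.* Take $x=(\theta,w,z,\ell)$, with $v_t=\phi_t^\top\theta_t-\ell_t$. At $\alpha=\beta=0$, the matrices of $U_t(\cdot,0)$ are bounded and block triangular, with diagonal blocks of norm at most one. After rescaling the blocks, their norms exceed one by arbitrarily little. The trace is therefore analytic, as in Section 3.

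At $\alpha=0$, the fast variables $(z,\ell)$ are stable, and $z_t+\rho_t\phi_t^\top w-w^\top e_t^\nabla$ vanishes geometrically. The two vector parts of $\tilde e_t$ are $\alpha e_t^\nabla$ and $\beta e_t^\nabla$ to first order. The ratios have conditional mean one, so $\bar G$ is again (7). Lemma 1, Theorem 1(a) and compactness cover everything except a neighborhood of $\gamma=1$ in the regular case.

There we use Theorem 1(b). Identity (3) holds, since $U_t((u,0,0),1)=(u,0,0)$. At $\gamma=1$, equation (12) gives $J(\tilde e_t)=c_{t-1}J(\tilde e_{t-1})$. The trace is bounded and $c_t\le\lambda\rho_{\max}<1$, so $J(\tilde e_t)=0$ for every history.

By (12) and (13), $J(y_t)$ is then constant, and uniqueness gives $f=J/\|u\|^2$. The $y$-part of $g_t$ is $\tilde e_t$, so $f(\omega_{t+1},g_t)=0$. Thus $\varepsilon_c=0$ exactly, and the algorithm is stable for all small $\alpha,\varepsilon>0$. The last statement follows from Lemma 1. □

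True online methods are attractive mainly because they tolerate large $\alpha$. The next theorem shows that adding a slowly learned coupled correction keeps this tolerance.

**Theorem 5** (Large primary step sizes). *Fix $\gamma<1$ and $\alpha>0$ with $\alpha\rho_t\|\phi_t\|^2\le2$ for all state–action pairs. If true online TD(λ) is stable at this $\alpha$ and $-A$ is Hurwitz, then coupled GTD(λ) is stable for all sufficiently small $\beta>0$. These assumptions hold for every tabular on-policy problem and every $\alpha\in(0,1]$.*

*Proof.* Apply Theorem 1(a) with $\tau=\beta$ and $s=w$. At $\beta=0$, the matrices of $U_t(\cdot,0)$ are again block triangular with diagonal blocks of norm at most one, which gives analyticity. When $w=0$, the scalar $z$ decays geometrically and drives true online TD(λ). The fast part is therefore stable.

Summing the forward view (11) and eliminating the shared error gives

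$$\frac{w_t-w_0}\beta=\frac{\theta_t-\theta_0}\alpha+\sum_{k<t}\big[(\gamma-c_k)(z_k^t+h_k^t)\phi_{k+1}-h_k^t\phi_k\big],$$

where $h_k^t=\rho_k\phi_k^\top w_k^t$. At $\beta=0$, we have $z_k^t+h_k^t=w_0^\top e_k^\nabla$, and $\theta_t$ is bounded in mean square. Let $\beta\to0$, take expectations, divide by $t$, and let $t\to\infty$. This gives $\bar G=(C-A^\top)-C=-A^\top$, which is Hurwitz.

In the tabular on-policy case, $-A$ is Hurwitz by Lemma 1, so it remains to check true online TD(λ). All vector operations below are componentwise. The trace satisfies $1-e_t=(1-\alpha\phi_t)(1-ce_{t-1})$, and hence $\alpha\phi_t\le e_t\le1$. Define $\psi_t$ by

$$\theta_t=(1-ce_{t-1})\psi_t+cv_te_{t-1}.$$

With zero rewards, the update becomes

$$\psi_{t+1}=(1-a_t)\psi_t+\kappa v_{t+1}a_t,\qquad a_t=\frac{(1-c)e_t}{1-ce_t}\in[0,1].$$

Moreover, $v_{t+1}$ is a convex combination of $\psi_t(S_{t+1})$ and $v_t$, with weight at most $c$ on $v_t$. Thus $\max(\|\psi_t\|_\infty,|v_t|)$ never increases.

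Since $\kappa<1$ and $a_t(S_t)\ge(1-c)\alpha$, this maximum shrinks by a fixed factor one step after every state has been updated. From any start, that happens within a fixed time with probability bounded away from zero. Stability follows. □

## 7 A single state

The one-state problem can be solved without assuming small step sizes. Let $\phi=\rho=1$ and $R=1$, with $\gamma,\lambda\in(0,1)$ and $\alpha,\beta\in(0,1]$. The correct value is $1/\varepsilon$.

**Theorem 6** (Exact threshold). *On this problem, true online GTD(λ) converges to the correct value if*

$$\gamma\lambda(\kappa\alpha-\beta)<1-\gamma.$$

*If the reverse strict inequality holds and $\theta_0=w_0=0$, then $\theta_t\to-\infty$ exponentially. GTD(λ) and coupled GTD(λ) converge to the correct value for all $\alpha,\beta\in(0,1]$.*

*Proof.* Subtracting the fixed point $(\theta,w)=(1/\varepsilon,0)$ sets the reward to zero. The start at zero weights becomes a negative multiple of $(\theta_0,w_0)=(1,0)$.

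*True online GTD(λ).* Let $\xi_t=\theta_t-ce_{t-1}\theta_{t-1}$. By (1), each step multiplies $(\theta_t,\xi_t,-w_t)^\top$ by the nonnegative matrix

$$N_t=\begin{pmatrix}\gamma e_t&1-\alpha&\alpha(\gamma-c)e_t^\nabla\\(\gamma-c)e_t&1-\alpha&\alpha(\gamma-c)e_t^\nabla\\\varepsilon e_t^w&0&1-\beta\end{pmatrix}.$$

The traces converge to $e=\alpha/(1-c+c\alpha)$, $e^w=\beta/(1-c+c\beta)$ and $e^\nabla=1/(1-c)$. Let $N$ be the limit of $N_t$. For the positive vector $p=(1,\,1-ce,\,\varepsilon e^w/\beta)^\top$,

$$Np-p=(D,D,0)^\top,\qquad D=\varepsilon(\alpha\kappa e^w/\beta-e).$$

The sign of $D$ is that of $c(\kappa\alpha-\beta)-\varepsilon$. Every component of $N^2p-p=(N+I)(Np-p)$ has strictly this sign.

For all large $t$, we therefore have $N_{t+1}N_tp\le qp$ with $q<1$ if $D<0$, and $N_{t+1}N_tp\ge qp$ with $q>1$ if $D>0$. The vector $(1,1,0)^\top$ becomes positive after one step. Both claims follow by comparison with multiples of $p$.

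*GTD(λ).* The update of $(\theta_t,-w_t)^\top$ is also nonnegative, because $\varepsilon e_t^\nabla\le1-\kappa$. The same argument applies with $p=(1,1-\kappa)^\top$, for which $Np-p=(-\alpha(1-\kappa)^2,0)^\top$.

*Coupled GTD(λ).* In the coordinates $(\theta,-w,-z)$, the matrix of $U(\cdot,0)$ is nonnegative and does not increase the vector $(1,1,c/(1-c))^\top$. Its spectral radius is thus at most one, and the trace converges to the solution of $\tilde e=U(c\tilde e,1)$.

It suffices to show that the limiting recursion has spectral radius below one. Theorem 5 gives this for small $\beta$. By continuity in $\beta$, we need only exclude eigenvalues on the unit circle.

We first study solutions of $U(y,Y)=\zeta y$ with $|\zeta|\ge1$. Eliminating $w$ and $z$ gives, with $\Delta=Y-\theta$,

$$(\zeta-1)\theta=\alpha\left(1-\frac{\kappa(1-c)\beta\zeta}{(\zeta-c)(\zeta-1+\beta)}\right)\Delta.$$

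If $\zeta=1$, then $\Delta=0$. Otherwise $Y=Z(\zeta)\Delta$, where

$$Z(\zeta)=1-\alpha+\alpha(1-\kappa)\frac\zeta{\zeta-1}+\alpha\kappa\,\frac{\zeta(\zeta+\beta-c)}{(\zeta-c)(\zeta-1+\beta)}.$$

For real $\zeta>1$, both fractions exceed one, so $Z(\zeta)>1$. Applying this to $U(c\tilde e,1)=\tilde e$ shows that the $\theta$-component of $c\tilde e$ is $1-\sigma$, where $\sigma=1/Z(1/c)\in(0,1)$.

We claim that $\operatorname{Re}Z\ge0$ on the unit circle. The first fraction has real part $\frac12$. Write $\chi=1-\operatorname{Re}\zeta\in[0,2]$, $S=1-c+\beta$ and $P=(1-c)\beta$. The real part of the second fraction, multiplied by the squared modulus of its denominator, is

$$SP(1-\chi)+(S^2-3P)\chi+2c(1-\beta)\chi^2.$$

Its affine part is nonnegative at $\chi=0$ and at $\chi=2$, because $S^2\ge4P$ and $S\le2$. This proves the claim.

Now let $(y,v)$ be an eigenvector of the limit of (13), with eigenvalue $\zeta$ on the unit circle. Then $\theta=\zeta v$. Setting $b=(1-\gamma\zeta)v/(1-c\zeta)$, linearity gives

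$$U(y-bc\tilde e,\;v-b)=\zeta(y-bc\tilde e).$$

For this solution, $Y=(\gamma-c)\zeta v/(1-c\zeta)$ and $\Delta=(1-\zeta)v-\sigma b$. If $v=0$, then $b=\theta=\Delta=0$, and hence $w=z=0$, which is impossible for an eigenvector. So $Y\ne0$, and

$$(\gamma-c)\operatorname{Re}(\Delta/Y)=-(1+c-\sigma)\chi-\sigma\varepsilon<0.$$

This contradicts $\Delta=0$ when $\zeta=1$, and $\operatorname{Re}Z(\zeta)\ge0$ otherwise. □

In the example of Section 1, $\gamma\lambda(\kappa\alpha-\beta)\approx0.072$, while $1-\gamma=0.01$. Divergence already begins at $\alpha\approx0.023$. The theorem also shows that true online GTD(λ) has no counterpart of Theorem 5. If $\gamma\lambda\kappa\alpha>1-\gamma$, it converges with $\beta=0$ and $w_0=0$, yet diverges for every sufficiently small $\beta>0$.

## 8 Discussion

An exact equivalence for each weight vector does not preserve the relation between the two vectors on which gradient TD learning depends. Theorem 2 quantifies the resulting instability on every finite ergodic on-policy problem, and shows that a dutch trace in the correction term does not remove it. The coupled forward view does remove it, and leaves the averaged update unchanged. In this it differs from relative TD methods, which obtain guarantees uniform in $\gamma$ by changing the averaged update (Sakha, Kamalapurkar & Meyn, 2026).

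The instability is easy to miss in experiments. By (6), its growth rate per step is, to leading order,

$$\frac{\alpha(1-\gamma)\big(\varepsilon_*-(1-\gamma)\big)}{(1-\lambda)^2\|u\|^2},$$

which is small. Our results do not contradict the experiments of van Hasselt et al. (2014). Those were episodic, lasted ten episodes, and selected the best $\beta$ from a set that included zero.

Our results have several limits. They assume a constant discount factor and bounded off-policy traces. The step-size bounds in Theorems 2, 4 and 5 depend on the problem and are not explicit. Outside the one-state problem, we prove divergence in the mean, and hence in mean square, but not almost surely. We have also not compared learning speeds. It remains open whether coupled GTD(λ) is stable on all tabular on-policy problems for a fixed range of both step sizes.
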